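# Universal Status Updating with a Finite Battery: The Price of Not Knowing the Age Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source powered by unit-rate Poisson energy arrivals sends instantaneous status updates and is judged by the time average of a non-decreasing penalty of the age. Its optimal policy for a battery of size $B$ depends on the penalty. We ask how large a battery a single policy needs in order to match all of these optimal policies at once. For the full class of sub-exponential penalties, no finite battery suffices, even up to a constant factor, unless the harvesting rate is also multiplied by more than $B$. For penalties that vary only on a fixed age window $[a,b]\subset(0,\infty)$, we find the smallest battery exactly by a recursion, and to within an additive constant by a formula. The formula is $B+\frac56$ times the Shtarkov integral of an explicit family of densities. When $a<1<b$, it equals $2B\ln B+A_1B+A_2\ln B+O(1)$ with explicit $A_1$ and $A_2$. When $a\le1<b$ and only $\kappa B$ units can be stored, the best competitive ratio is exponential in $B$, with an exponent proportional to $e^{-\kappa}$. The lower bounds hold for all online policies, and monotone threshold policies attain them.

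**Index Terms:** Age of information; energy harvesting; battery capacity; non-linear age penalty; universal policy; threshold policy.

## I. Introduction

The age of information $\Delta(t)$ is the time since the freshest update at a receiver was generated. The harm done by stale data is usually modelled by a non-decreasing penalty $p(\Delta(t))$. For a source with Poisson energy arrivals and a battery of size $B$, Bacinoglu, Sun, Uysal and Mutlu [1] showed that the average penalty is minimized by a monotone threshold policy. Such a policy updates when the age reaches a threshold that is non-increasing in the battery level.

This form is the same for every penalty, but the thresholds are not. The dependence matters because the penalty belongs to the application. A sensor may be installed before its applications are known, or it may broadcast to receivers with different deadlines.

If the only constraint were an average of one update per unit time, there would be no conflict. The age would exceed $d$ for at least a fraction $(1-d)^+$ of the time, and periodic updating attains this bound for every $d$. The conflict comes from finite storage, so it is natural to measure it in storage:

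*How large a battery does one policy need to be as good, for every penalty, as the policy designed for that penalty with battery $B$?*

### A. Contributions

Time is measured in mean energy inter-arrival times.

- For the penalty class of [1], such a policy exists with some finite battery if and only if its harvesting rate is more than $B$ times that of its competitors (Theorem 1).
- For penalties that vary only on a window $[a,b]\subset(0,\infty)$, we determine the smallest battery to within an additive constant. The result covers every approximation factor $c\ge1$, and the constant depends on neither $B$ nor $c$ (Theorem 2).
- For $c=1$, the battery must grow by a bounded factor if $1\notin[a,b]$, and by a factor asymptotic to $2\ln B$ if $a<1<b$. In the latter case, allowing any fixed $c>1$ only halves the leading term (Corollaries 1 and 2). The $2\ln B$ law persists for unbounded penalties that are concave beyond $b$ (Corollary 3).
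- As the main tool, we decide exactly which upper bounds on the tail of the age can be met on a window with a given battery (Theorems 3 and 4). This yields an algorithm for the universal policy with the smallest battery.

### B. Paper Organization

Section II reviews earlier work and Section III sets up the problem. Section IV states the results, Section V evaluates them for one window, and Section VI concludes. The proofs are in the Appendix.

## II. Related Work

Age minimization with Poisson energy arrivals was studied for unit and for large batteries in [2], [3]. Threshold policies were proved optimal for every finite battery in [4] for the average age, and in [1] for general penalties. Zheng et al. [5] computed non-linear penalties, including deadline violation probabilities, when updates are generated by a Poisson process. Tunc and Panwar [6] minimized the probability of reaching a single age limit in a discrete-time model. These works optimize or evaluate one given penalty at a time. We know of no earlier bound on the battery needed to serve all penalties together.

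In some related problems universality is free. Preemptive last-generated-first-served scheduling minimizes the age in stochastic order when service times are exponential [7]. When a whole input path is known in advance, the taut string minimizes all convex costs of the rate simultaneously. Lifshits and Podchishchailov [8] found its slope distribution for Brownian input, and the function $y/(e^y-1)$ used below also appears in their formulas. Lifshits and Setterqvist [9] treated a causal version for the quadratic cost.

We borrow several ideas. Giving an online algorithm more memory than its competitor goes back to Sleator and Tarjan [10], and approximating many objectives with one solution is the theme of [11]. The integral of the upper envelope of a family of densities comes from Shtarkov's work on universal coding [12]. Using the stationary law as the design variable follows [9]. Our thresholds form a barrier that embeds a prescribed law, in the spirit of Root [13]. The formula for a single deadline is an idle probability of the finite M/D/1 queue, which is known [14].

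## III. System Model

We use the model of [1]. Energy units arrive according to a Poisson process $H(t)$, of rate $1$ unless stated otherwise. The battery level is $E(t)\in\{0,\dots,K\}$, where $K\ge1$, and an arrival that finds the battery full is lost. An update costs one unit and resets the age to zero at once. An arrival is processed before any update at the same instant. Initially $E(0)=\Delta(0)=0$.

**Definition 1.** An *online policy* is a sequence of update times $Z_1\le Z_2\le\cdots$ at which energy is available. They must be stopping times of a filtration with respect to which $H$ is a Poisson process, so randomization is allowed. The set of online policies for battery size $K$ is $\Pi_K$.

**Definition 2.** A *monotone threshold policy* has thresholds $\infty=\tau_0>\tau_1\ge\dots\ge\tau_K\ge0$ and updates as soon as $\Delta(t)\ge\tau_{E(t)}$.

The average penalty of a policy, and its optimal value for battery $B$ at unit rate, are

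$$\bar p_\pi=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^Tp(\Delta(t))\,dt,\qquad \bar p^*_B=\inf_{\pi\in\Pi_B}\bar p_\pi .$$

For a deadline $d>0$, put

$$V^T_\pi(d)=\frac1T\int_0^T\Pr(\Delta(t)>d)\,dt,\qquad V_\pi(d)=\limsup_{T\to\infty}V_\pi^T(d),\qquad v_B(d)=\inf_{\pi\in\Pi_B}V_\pi(d).$$

All penalties are non-decreasing maps from $[0,\infty)$ to $[0,\infty)$. We consider two classes.

- $\mathcal P$ is the class of [1]: $p(t)\to\infty$, and $\int_0^\infty p(t)e^{-\alpha t}dt<\infty$ for all $\alpha>0$.
- $\mathcal P[a,b]$ consists of the penalties that are constant on $[0,a)$ and on $(b,\infty)$. They are bounded, and they include every deadline penalty $\mathbf 1\{t>d\}$ with $d\in[a,b]$.

**Definition 3.** Let $c\ge1$. A policy $\pi$ is *$(B,c)$-universal* for a class if $\bar p_\pi\le c\,\bar p_B^*$ for every $p$ in the class. We write $U_c(B;a,b)$ for the least $K$ such that $\Pi_K$ contains a $(B,c)$-universal policy for $\mathcal P[a,b]$.

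## IV. Main Results

The first result explains why a window is needed.

**Theorem 1.** *Let $B\ge1$ and $c\ge1$.*

1. *A source harvesting at rate $\mu$ has a $(B,c)$-universal policy for $\mathcal P$, with some finite battery, if and only if $\mu>B$. In particular, it has none when $\mu=1$.*
2. *$U_1(B;0,b)=\infty$ for every $b>0$.*

*Proof.* See Appendix F.

For $d>0$, let $\theta(d)$ be the real number defined by

$$d=\frac{\theta}{1-e^{-\theta}},\qquad \theta(1)=0. \tag{1}$$

The function $\theta(\cdot)$ is smooth and increasing. For $y\in\mathbb R$, define

$$\varphi(y)=\frac{y}{e^y-1},\qquad f_y(x)=\frac1{\varphi(y)+xy},\quad 0\le x\le1 .$$

Removable singularities are filled in by continuity throughout. Each $f_y$ is a probability density on $[0,1]$. Our main result follows.

**Theorem 2.** *Let $M>1$ and $1/M\le a\le b\le M$, and put $B'=B+\frac56$. For all $B\ge1$ and $c\ge1$,*

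$$U_c(B;a,b)=B'\int_0^{1/c}\ \max_{B'\theta(a)\le y\le B'\theta(b)}f_y(x)\,dx+O(1), \tag{2}$$

*where the $O(1)$ term is bounded in terms of $M$ alone. The minimum battery is attained by a monotone threshold policy.*

*Proof.* See Appendix H.

For $c=1$, the integral in (2) is the Shtarkov integral of the family $\{f_y\}$. It has the following informal meaning. Label each battery level by the stationary probability of being at or below it. The optimal policy for deadline $d$ has about $Bf_{B\theta(d)}(x)\,dx$ levels with labels in $[x,x+dx]$. A universal policy needs, in each such range, as many levels as the most demanding of its competitors.

To evaluate the integral, let

$$S(y)=\ln\frac{\sinh(y/2)}{y/2},\qquad \Lambda(y)=\int_0^y\frac{2S'(u)}u\,du-\frac{S(y)}y .$$

**Lemma 1.** *For $y_1\le y_2$,*

$$\int_0^1\max_{y_1\le y\le y_2}f_y(x)\,dx=1+\Lambda(y_2)-\Lambda(y_1). \tag{3}$$

*The function $\Lambda$ is odd and Lipschitz, and $|y\Lambda'(y)|\le1$. With $\gamma$ denoting Euler's constant, as $y\to\infty$,*

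$$\Lambda(y)=\ln\frac y{2\pi}+\gamma-\frac12+\frac{2+\ln y}y+O(e^{-y}). \tag{4}$$

*Proof.* See Appendix G.

The next three corollaries are proved in Appendix I. In each, the window is fixed and $B\to\infty$.

**Corollary 1.** *If $0<a<1<b$, then*

$$U_1(B;a,b)=2B\ln B+\Big(2\gamma+\ln\frac{|\theta(a)|\,\theta(b)}{4\pi^2}\Big)B+\Big(\frac53+\frac1{|\theta(a)|}+\frac1{\theta(b)}\Big)\ln B+O(1).$$

*If $0<a\le b$ and $1\notin[a,b]$, then*

$$U_1(B;a,b)=\Big(1+\Big|\ln\frac{\theta(b)}{\theta(a)}\Big|\Big)B+O(\ln B).$$

The leading term $2B\ln B$ is thus the same for every fixed window around the mean inter-arrival time, however narrow.

One can also fix the battery and ask for the best competitive ratio,

$$R(K,B)=\inf\{c\ge1:U_c(B;a,b)\le K\}.$$

**Corollary 2.** *Let $0\le a\le1<b$.*

1. *For every fixed $c>1$, $U_c(B;a,b)=B\ln B+O(B)$.*
2. *If $K/B\to\kappa\in(0,\infty)$, then $\frac1B\ln R(K,B)\to\theta(b)\,e^{-\kappa}$.*

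Each further $B$ units of storage therefore divide the exponent of the ratio by $e$. The last corollary shows that the $2B\ln B$ law does not rely on bounded penalties.

**Corollary 3.** *Let $0<a\le b$ with $b>1$. Consider the penalties in $\mathcal P$ that are constant on $[0,a)$ and concave on $(b,\infty)$. The least battery that admits a $(B,1)$-universal policy for this class is $U_1(B;a,b)+O(\ln B)$.*

### A. Battery Size for a Prescribed Age Distribution

Let $N(t)$ be a unit-rate Poisson process and $q_k(d)=\Pr(N(d)>k)$. For a sequence or function $G$, define

$$L_dG(m)=G(m)-\sum_{k\ge0}q_k(d)G(m-k)=e^{-d}G(m)-\sum_{k\ge1}q_k(d)G(m-k). \tag{5}$$

Sequences are written with subscripts and are zero at negative indices. The next lemma bounds the age distribution of any policy in terms of the distribution function $G$ of its battery level.

**Lemma 2.** *For every $\pi\in\Pi_K$ there are times $T_n\to\infty$ and numbers $0\le G_0\le\dots\le G_{K-1}\le1$ with the following property. For all $d>0$, the quantity $\underline V_\pi(d)=\liminf_nV_\pi^{T_n}(d)$ satisfies*

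$$\underline V_\pi(d)\ge1-d\,G_{K-1},\qquad \underline V_\pi(d)\ge L_dG(m)\quad(0\le m<K).$$

*Proof.* See Appendix A.

These inequalities are the only obstructions. Fix $0<a\le b<\infty$ and a lower semicontinuous target $v:[a,b]\to(0,\infty)$. Define

$$\hat G_m=\min_{a\le d\le b}e^d\Big(v(d)+\sum_{k\ge1}q_k(d)\hat G_{m-k}\Big)\quad(m\ge0),\qquad \lambda=\max_{a\le d\le b}\frac{1-v(d)}d. \tag{6}$$

**Theorem 3.** *Some $\pi\in\Pi_K$ has $V_\pi\le v$ on $[a,b]$ if and only if $\hat G_{K-1}\ge\lambda$. In that case the target is met by a monotone threshold policy with $\tau_1\le b$, defined as follows. For $1\le m<K$, $\tau_m$ solves*

$$\sum_{k=0}^m\Pr(N(\tau_m)=k)\,\hat G_{m-k}=\hat G_{m-1}. \tag{7}$$

*If $\hat G_{K-1}\ge1$, then $\tau_K=0$. Otherwise $\tau_K$ solves*

$$L_{\tau_K}\hat G(K-1)+\tau_K\hat G_{K-1}=1. \tag{8}$$

*Proof.* See Appendix B.

Let $K^*(v)$ be the least such $K$. To estimate it, put $\sigma(d)=(d-1)/\theta(d)>0$, so that $\sigma(1)=\frac12$, and define

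$$\Psi_d(x)=\frac{v(d)+(d-1)x}{\sigma(d)},\qquad \Psi(x)=\min_{a\le d\le b}\Psi_d(x),\qquad I(v)=\int_0^1\frac{dx}{\Psi(x)}.$$

**Theorem 4.** *Suppose that $[a,b]\subset[1/M,M]$ with $M>1$, and that $v(d)>(1-d)^+$ on $[a,b]$. Then*

$$I(v)-C\le K^*(v)\le\lceil I(v)\rceil,$$

*where $C$ depends only on $M$.*

*Proof.* See Appendix C.

The uniformity in $v$ is essential, because our targets lie exponentially close to $(1-d)^+$.

### B. Single Deadline Case

Define $w_m(d)$ for $m\ge0$ by

$$w_m(d)=e^d\Big(1+\sum_{k\ge1}q_k(d)\,w_{m-k}(d)\Big). \tag{9}$$

**Lemma 3.** *For all $B\ge1$ and $d>0$,*

$$v_B(d)=\frac1{1+d\,w_{B-1}(d)}>(1-d)^+, \tag{10}$$

*and $\underline V_\pi(d)\ge v_B(d)$ for every $\pi\in\Pi_B$. The value is attained by setting all $B$ thresholds to $d$, and that policy has*

$$V_\pi(t)=1-\frac td\,(1-v_B(d))\quad(t\le d),\qquad V_\pi(t)=v_B(d)\,e^{d-t}\quad(t\ge d). \tag{11}$$

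*Define $\beta=\beta_B(d)>0$ by $v_B(d)=\sigma(d)\varphi(\beta\theta(d))/\beta$. Uniformly in $B\ge1$ and $d\in[1/M,M]$,*

$$\beta_B(d)=B+\tfrac56+O\big(|\theta(d)|+1/B\big). \tag{12}$$

*Proof.* See Appendix D.

Deadlines are the only penalties that a universal policy has to watch.

**Lemma 4.** *Let $D=(0,\infty)$ for the class $\mathcal P$, and $D=[a,b]\setminus\{0\}$ for the class $\mathcal P[a,b]$. A $(B,c)$-universal policy, with any battery and harvesting rate, satisfies $V_\pi\le c\,v_B$ on $D$. For monotone threshold policies the converse also holds.*

*Proof.* See Appendix E.

### C. An Algorithm for Finding Universal Policies

For $0<a\le b$, Theorem 3 and Lemma 4 give

$$U_c(B;a,b)=K^*(c\,v_B). \tag{13}$$

The following procedure therefore returns the exact minimum battery and a policy that attains it. It uses only one-dimensional optimization and root finding, and it terminates by Theorem 4.

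**Algorithm 1** (input $B,c,a,b$).

1. Form $v=c\,v_B$ from (9) and (10), and compute $\lambda$ from (6).
2. Compute $\hat G_0,\hat G_1,\dots$ from (6), stopping at the first $K\ge1$ with $\hat G_{K-1}\ge\lambda$.
3. Return $K$ and the thresholds of Theorem 3.

## V. Numerical Results

Take the window $[\frac12,2]$, for which $\theta(\frac12)\approx-1.256$ and $\theta(2)\approx1.594$. With coefficients rounded, Corollary 1 reads

$$U_1(B;\tfrac12,2)=2B\ln B-1.827\,B+3.09\ln B+O(1).$$

The table gives the factor multiplying $B+\frac56$ in (2) for $c=1$, evaluated from (3) and (4). It does not include the additive constant of Theorem 2, which we have not evaluated.

| $B$ | 5 | 10 | 100 |
|---|---|---|---|
| Shtarkov integral | 2.70 | 3.56 | 7.50 |

With no extra storage, Corollary 2 shows that the best competitive ratio grows exponentially in $B$ at rate $\theta(2)/e\approx0.586$.

## VI. Conclusion

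We have measured, in units of storage, the value of knowing the age penalty in the model of [1]. Over the full penalty class, storage alone cannot replace this knowledge. On a window $[a,b]\subset(0,\infty)$ it can, and the battery must be multiplied by a Shtarkov integral, up to an additive constant. For a fixed window with $a<1<b$, this factor is $2\ln B+O(1)$.

## References

[1] B. T. Bacinoglu, Y. Sun, E. Uysal, and V. Mutlu, "Optimal status updating with a finite-battery energy harvesting source," arXiv:1905.06679, 2019.

[2] B. T. Bacinoglu and E. Uysal-Biyikoglu, "Scheduling status updates to minimize age of information with an energy harvesting sensor," arXiv:1701.08354, 2017.

[3] X. Wu, J. Yang, and J. Wu, "Optimal status update for age of information minimization with an energy harvesting source," arXiv:1706.05773, 2017.

[4] A. Arafa, J. Yang, S. Ulukus, and H. V. Poor, "Age-minimal transmission for energy harvesting sensors with finite batteries: Online policies," arXiv:1806.07271, 2018.

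[5] X. Zheng, S. Zhou, Z. Jiang, and Z. Niu, "Closed-form analysis of non-linear age-of-information in status updates with an energy harvesting transmitter," arXiv:1906.00192, 2019.

[6] C. Tunc and S. Panwar, "Optimal transmission policies for energy harvesting age of information systems with battery recovery," arXiv:1912.06119, 2019.

[7] A. M. Bedewy, Y. Sun, and N. B. Shroff, "Minimizing the age of information through queues," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[8] M. A. Lifshits and A. A. Podchishchailov, "Asymptotic distribution of the derivative of the taut string accompanying Wiener process," arXiv:2411.04690, 2024.

[9] M. Lifshits and E. Setterqvist, "Energy of taut strings accompanying Wiener process," arXiv:1405.1651, 2014.

[10] D. D. Sleator and R. E. Tarjan, "Amortized efficiency of list update and paging rules," *Commun. ACM*, vol. 28, 1985.

[11] Y. Azar, L. Epstein, Y. Richter, and G. J. Woeginger, "All-norm approximation algorithms," *J. Algorithms*, vol. 52, 2004.

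[12] Yu. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inf. Transm.*, vol. 23, 1987.

[13] D. H. Root, "The existence of certain stopping times on Brownian motion," *Ann. Math. Statist.*, vol. 40, 1969.

[14] O. Brun and J.-M. Garcia, "Analytical solution of finite capacity M/D/1 queues," *J. Appl. Probab.*, vol. 37, 2000.

[15] E. C. Titchmarsh, *The Theory of the Riemann Zeta-Function*, 2nd ed. Oxford University Press, 1986, §2.7.

## Appendix

The proofs appear in order of logical dependence. We use the elementary identities

$$q_k(d)=\int_0^d\Pr(N(s)=k)\,ds,\qquad \sum_{k\ge0}q_k(d)z^k=\frac{1-e^{d(z-1)}}{1-z},\qquad\sum_{k\ge1}q_k(d)=d-1+e^{-d}. \tag{14}$$

### A. The Proof of Lemma 2

Choose $T_n\to\infty$ so that $x_j=\lim_nT_n^{-1}\int_0^{T_n}\Pr(E(t)=j)\,dt$ exists for every $j$. Put $G_m=\sum_{j\le m}x_j$.

Let $\ell_k$ be the level left by update $k$, and let $n_j(T)$ count the updates in $[0,T]$ with $\ell_k=j$. The battery starts empty and moves in unit steps. So $n_j(T)$ is at most the number of arrivals in $[0,T]$ that find level $j$, and

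$$\mathbb E\,n_j(T)\le\int_0^T\Pr(E(t)=j)\,dt. \tag{15}$$

For each $t$, either $\Delta(t+d)\ge d$ or there is an update in $(t,t+d]$. Integrate this over $t\in[0,T_n-d]$ and use (15). The age equals $d$ only at countably many times, so we obtain $1\le\underline V_\pi(d)+d\,G_{K-1}$.

If $Z_k$ is the first update in $(t,t+d]$, then $\ell_k\le E(t)+H(Z_k)-H(t)-1$. Hence

$$\begin{aligned}\mathbf 1\{E(t)+H(t+d)-H(t)\le m\}\le{}&\mathbf 1\{\Delta(t+d)\ge d\}\\&+\sum_k\mathbf 1\{t<Z_k\le t+d,\ \ell_k+H(t+d)-H(Z_k)\le m-1\}.\end{aligned}$$

Integrate over $t\in[0,T_n-d]$ and take expectations. By the strong Markov property at $Z_k$, an update with $\ell_k=j$ contributes at most

$$\int_0^d\Pr(N(s)\le m-1-j)\,ds=\sum_{i=0}^{m-1-j}q_i(d).$$

Given $E(t)=j\le m$, the event on the left has probability $1-q_{m-j}(d)$. Dividing by $T_n$ and using (15) gives

$$\underline V_\pi(d)\ge\sum_{j\le m}x_j\Big(1-\sum_{i=0}^{m-j}q_i(d)\Big)=L_dG(m).\qquad\blacksquare$$

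### B. The Proof of Theorem 3

*Necessity.* Assume only that $\underline V_\pi\le v$ on $[a,b]$. Lemma 2, (5) and induction give $G_m\le\hat G_m$ for $m<K$. Lemma 2 also gives $G_{K-1}\ge\lambda$.

*Sufficiency.* Assume that $\hat G_{K-1}\ge\lambda$.

*Step 1: the thresholds exist and are monotone.* Let $d_m$ attain the minimum in (6), and put $x_m=\hat G_m-\hat G_{m-1}$. Then $x_0>0$. For $m\ge1$, using $d_m$ as a candidate in the definition of $\hat G_{m-1}$ gives $x_m\ge\sum_{k\ge1}q_k(d_m)x_{m-k}$. So every $x_m$ is positive.

Define

$$F_m(t)=L_t\hat G(m),\qquad R_m(t)=\sum_{j\le m}x_j\Pr(j+N(t)\le m)=\sum_{k=0}^m\Pr(N(t)=k)\hat G_{m-k}.$$

By (5) and (14),

$$F_m'=-R_m,\qquad F_m-F_{m-1}=R_m-\hat G_{m-1}. \tag{16}$$

The function $R_m$ decreases strictly from $\hat G_m$ to $0$. So (7) has a unique solution $\tau_m$, and $F_m-F_{m-1}$ changes sign there from positive to negative. By (6), $F_m\le v$ on $[a,b]$, with equality at $d_m$. Hence $F_m-F_{m-1}$ is non-negative at $d_m$ and non-positive at $d_{m-1}$. Therefore

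$$d_m\le\tau_m\le d_{m-1}\qquad(1\le m<K).$$

The function $h(t)=F_{K-1}(t)+t\hat G_{K-1}$ is strictly increasing, with $h(0)=\hat G_{K-1}$. Also $h(d_{K-1})\ge v(d_{K-1})+\lambda d_{K-1}\ge1$. So $\tau_K$ is well defined, $\tau_K\le d_{K-1}$, and $h(\tau_K)\ge1$, with equality if $\tau_K>0$. In particular, $b\ge\tau_1\ge\dots\ge\tau_K\ge0$.

*Step 2: the invariant measure.* The levels left by successive updates form a Markov chain on $\{0,\dots,K-1\}$. Start it at $j$, let $N$ count the subsequent arrivals, and let $X$ be the time to the next update.

For $1\le m<K$, that update is sent from a level at most $m$ if and only if $j+N(\tau_m)\le m$. Indeed, if the inequality holds, the update is sent no later than the first time $t\ge\tau_m$ with $j+N(t)=m$. Conversely, an update from a level $\ell\le m$ has $X\ge\tau_\ell\ge\tau_m$, so $j+N(\tau_m)\le\ell$.

After one step from the measure $(x_j)_{j<K}$, the mass on $\{0,\dots,m-1\}$ is therefore $R_m(\tau_m)=\hat G_{m-1}$. So this measure is invariant. It is positive, and state $0$ can be reached from every state, so the chain is irreducible.

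*Step 3: the age distribution.* Updates that empty the battery are regeneration times. The renewal-reward theorem gives

$$V_\pi(d)=\frac{A(d)}{A(0)},\qquad A(d)=\int_d^\infty\sum_{j<K}x_j\Pr\nolimits_j(X>t)\,dt .$$

For $\tau_{m+1}\le t<\tau_m$, we have $\{X>t\}=\{j+N(t)\le m\}$, so the integrand is $R_m(t)$. For $t<\tau_K$ it is $\hat G_{K-1}$. Now use (16), $F_0(\infty)=0$, and $F_m(\tau_m)=F_{m-1}(\tau_m)$ for $1\le m<K$. They give

$$V_\pi(d)=\begin{cases}F_m(d)/h(\tau_K),&\tau_{m+1}\le d<\tau_m,\ \ 0\le m<K,\\[2pt] 1-d\,\hat G_{K-1},&d<\tau_K.\end{cases} \tag{17}$$

On $[a,b]$ both expressions are at most $v(d)$. $\blacksquare$

### C. The Proof of Theorem 4

All constants depend only on $M$. Let $\Theta=\max_{[1/M,M]}|\theta|$.

*Step 1: a comparison function.* Each $\Psi_d$ is affine with slope $\theta(d)$. So $\Psi$ is concave and Lipschitz on $\mathbb R$, and it is positive on $[0,1]$. Let $g:\mathbb R\to\mathbb R$ solve

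$$g'=\Psi(g),\qquad g(0)=0.$$

By uniqueness, $g$ never reaches a zero of $\Psi$. Thus $g'>0$ everywhere, and $g(I(v))=1$. Also $|g|$ grows at most exponentially, so the series below converge.

Write $\theta=\theta(d)$. By (1) and (14), $\sum_{k\ge0}q_k(d)=d$ and $\sum_{k\ge0}q_k(d)e^{-\theta k}=1$. Hence $\sum_kq_k(d)\int_0^ke^{-\theta u}du=\sigma(d)$, which extends to $d=1$ by continuity. It follows that

$$L_dg(s)-v(d)=\sum_{k\ge1}q_k(d)\int_0^k\big[g'(s-u)-e^{-\theta u}\Psi_d(g(s))\big]du. \tag{18}$$

*Step 2: the upper bound.* Fix $s$ and $d\in[a,b]$, and let $z(u)=g(s)-g(s-u)$. Then

$$z'(u)\le\Psi_d(g(s-u))=\Psi_d(g(s))-\theta z(u),$$

so $z(k)\le\Psi_d(g(s))\int_0^ke^{-\theta u}du$. By (18), $L_dg\le v(d)$ everywhere.

For $m<0$ we have $g(m+1)\le0=\hat G_m$. Induction in (6) now gives $\hat G_m\ge g(m+1)$ for all $m$. If $K\ge I(v)$, then $\hat G_{K-1}\ge1>\lambda$.

*Step 3: the defect of $g$ is summable.* Let $d(s)$ attain the minimum in $\Psi(g(s))$, and put $\vartheta(s)=\theta(d(s))$. This is a supergradient of $\Psi$ at $g(s)$. So $\vartheta$ is non-increasing, and

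$$g'(s-u)=g'(s)\exp\Big(-\int_{s-u}^s\vartheta\Big). \tag{19}$$

For $0\le u\le k$, this gives

$$g'(s-u)\ge g'(s)\,e^{-\vartheta(s)u}\big[1-k(\vartheta(s-k)-\vartheta(s))\big].$$

Let $g_+=\max(g,0)$. For $s\ge0$, (19) also gives

$$g_+(s-k)-g(s-k)\le\mathbf 1\{k>s\}\,ke^{\Theta k}g'(s).$$

Put $\eta(s)=\vartheta(s)+\mathbf 1\{s<0\}$ and

$$\delta(s)=\sum_{k\ge1}q_k(M)\,k^2e^{\Theta k}\big(\eta(s-k)-\eta(s)\big).$$

Combining the last two inequalities with (18), we get

$$L_{d(s)}g_+(s)\ge v(d(s))-g'(s)\delta(s)\qquad(s\ge0). \tag{20}$$

The function $\eta$ is non-increasing, with total variation at most $2\Theta+1$. Suppose that $s_0>s_1>\cdots$ have gaps at least $1$. Splitting the indices into residue classes modulo $k$ gives $\sum_i(\eta(s_i-k)-\eta(s_i))\le k(2\Theta+1)$. Hence

$$\sum_i\delta(s_i)\le C_2:=(2\Theta+1)\sum_{k\ge1}q_k(M)k^3e^{\Theta k}<\infty. \tag{21}$$

*Step 4: a descent step.* Define

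$$c_0=1-\Big(1-\frac1M\Big)e^{1/M}\in(0,1),\qquad C_0=\max\Big\{2,\ \max_{[1/M,M]}\frac{e^d\sigma(d)}{c_0}\Big\},\qquad C_1=\frac{e^{2\Theta}}{q_1(1/M)}.$$

We claim that if $s\ge C_0$ and $\hat G_m>g(s)$, then there are $k\ge1$ and $0\le\varepsilon\le C_0C_1\delta(s)$ with

$$\hat G_{m-k}>g_+(s-k-\varepsilon). \tag{22}$$

Suppose first that $C_1\delta(s)\le1$. Take $\varepsilon=C_1\delta(s)$ and $d=d(s)$. If (22) failed for every $k$, then (5), (19) and (20) would give

$$\begin{aligned}v(d)\ge L_d\hat G(m)&>L_dg_+(s)+q_1(d)\big(g(s-1)-g(s-1-\varepsilon)\big)\\&\ge v(d)-g'(s)\delta(s)+q_1(d)\,\varepsilon e^{-2\Theta}g'(s)\ \ge\ v(d).\end{aligned}$$

This is a contradiction.

Suppose next that $C_1\delta(s)>1$. Take $k=1$ and $\varepsilon=C_0-1$, and put $x=g(s-C_0)\ge0$. If (22) failed, then $\hat G_j\le x$ for all $j<m$, because $\hat G$ is non-decreasing. By (6) and (14),

$$\hat G_m\le x':=x+\min_{a\le d\le b}e^d\sigma(d)\Psi_d(x).$$

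On $[x,x']$ we have $\Psi_d\ge\Psi_d(x)$ if $d\ge1$, and $\Psi_d\ge(1-(1-d)e^d)\Psi_d(x)\ge c_0\Psi_d(x)$ if $d<1$. So $\Psi\ge c_0\Psi(x)$ on this interval, whose length is at most $C_0c_0\Psi(x)$. Thus $g$ crosses it in time at most $C_0$, and $\hat G_m\le x'\le g(s)$. This is again a contradiction, and the claim is proved.

*Step 5: the lower bound.* Let $m\ge0$ and $\hat G_m>g(s)$. As long as $s\ge C_0$, replace $(m,s)$ by $(m-k,\,s-k-\varepsilon)$ using the claim. The index stays non-negative, since (22) forces $\hat G_{m-k}>0$. Each step lowers $s$ by at least $1$ and lowers $s-m$ by $\varepsilon$. At the end, $s-m<C_0$.

By (21), the initial pair had $s-m<C_3:=C_0+C_0C_1C_2$. Therefore $\hat G_m\le g(m+C_3)$ for all $m\ge0$. With $\lambda_+=\max(\lambda,0)<1$, this gives

$$K^*(v)-1+C_3\ge\int_0^{\lambda_+}\frac{dx}{\Psi(x)}.$$

For $x\in[\lambda_+,1]$, the bound $v(d)\ge1-d\lambda_+$ gives

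$$v(d)+(d-1)x\ge(1-x)+d(x-\lambda_+)\ge\frac{1-\lambda_+}M.$$

So the rest of the integral $I(v)$ is at most $M\max_{[1/M,M]}\sigma$. $\blacksquare$

### D. The Proof of Lemma 3

Take $a=b=d$ and a number $v>0$. Then $\hat G_m=v\,w_m(d)$, and the condition $\hat G_{B-1}\ge\lambda$ reads $v\ge1/(1+d\,w_{B-1}(d))$. Theorem 3 gives the equality in (10). Its necessity part used only $\underline V_\pi$, so $\underline V_\pi(d)\ge v_B(d)$.

For $d<1$, induction with (14) gives $w_m(d)<1/(1-d)$. This proves the inequality in (10).

At $v=v_B(d)$ we have $\hat G_{B-1}=\lambda<1$, every $d_m=d$, and $h(d)=1$. So all thresholds equal $d$, and (17) becomes (11).

For this one-point window, direct integration gives $I(v_B(d))=\beta_B(d)$. Also $K^*(v_B(d))=B$, because $w_m$ is strictly increasing in $m$. Theorem 4 yields $\beta_B(d)=B+O(1)$. This proves (12) outside any fixed neighbourhood of $d=1$.

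Near $d=1$ we use the generating function. Since $L_dw(m)=1$ for $m\ge0$, (14) gives

$$\sum_{m\ge0}w_m(d)z^m=\frac1{e^{d(z-1)}-z}.$$

At $d=1$ the denominator is $(1-z)(1-\sum_kq_k(1)z^k)$, where the $q_k(1)$ are positive and sum to one. Its only zero in $|z|\le1$ is therefore a double zero at $1$. Choose $\rho>1$ so that it has no other zero in $|z|\le\rho$.

Restrict $d\ne1$ to a small neighbourhood of $1$ in which $e^{|\theta|}\le\sqrt\rho$, where $\theta=\theta(d)$. If the neighbourhood is small enough, the denominator is uniformly bounded away from zero on $|z|=\rho$. By Rouché's theorem it then has exactly two zeros inside, which are $1$ and $e^{-\theta}$. The residue theorem gives

$$w_{B-1}(d)=\frac1{1-d}+\frac{e^{\theta B}}{1-de^{-\theta}}+O(\rho^{-B}).$$

By the definition of $\beta$, $e^{\theta\beta}=1+(d-1)/v_B(d)=d+d(d-1)w_{B-1}(d)$. Moreover, $d=1+\frac\theta2+\frac{\theta^2}{12}+O(\theta^4)$ and $de^{-\theta}=d-\theta$. Hence

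$$e^{\theta(\beta-B)}=\frac{d(d-1)}{1-de^{-\theta}}+O(|\theta|\rho^{-B/2})=1+\frac56\theta+O\big(\theta^2+|\theta|\rho^{-B/2}\big).$$

Shrink the neighbourhood if necessary and take logarithms. This gives $\beta=B+\frac56+O(|\theta|+\rho^{-B/2})$. The case $d=1$ follows by continuity. $\blacksquare$

### E. The Proof of Lemma 4

For $\mathcal P[a,b]$, necessity follows by taking $p(t)=\mathbf 1\{t>d\}$. For $\mathcal P$, take $p(t)=\mathbf 1\{t>d\}+\varepsilon t$. The policy in (11) has finite average age, so $\bar p_B^*\le v_B(d)+O(\varepsilon)$. Since $V_\pi(d)\le\bar p_\pi$, it remains to let $\varepsilon\to0$.

For the converse, write $p(t)=p(0+)+\nu((0,t))$ with $\nu$ a measure on $D$. This holds for all but countably many $t$, and the age spends zero time at those values. Fatou's lemma along the times $T_n$, together with Lemma 3, gives

$$\bar p^*_B\ge p(0+)+\int v_B\,d\nu. \tag{23}$$

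A monotone threshold policy regenerates whenever it empties the battery. The renewal-reward theorem and Tonelli's theorem give

$$\bar p_\pi=p(0+)+\int V_\pi\,d\nu. \tag{24}$$

So $V_\pi\le c\,v_B$ on $D$ implies $\bar p_\pi\le c\,\bar p_B^*$. $\blacksquare$

### F. The Proof of Theorem 1

*Part 1.* Rescale time so that the source has unit rate. The condition in Lemma 4 becomes

$$V_\pi(d)\le c\,v_B(d/\mu)\qquad\text{for all }d>0. \tag{25}$$

As $d\to\infty$, induction in (9) gives $w_m(d)\sim e^{(m+1)d}$. Hence $v_B(d)\sim e^{-Bd}/d$.

Let $\mu\le B$, so that $e^dv_B(d/\mu)\to0$. Suppose that some $\pi\in\Pi_K$ satisfies (25), and take $G$ from Lemma 2. If $G_j=0$ for all $j<m$, then $e^{-d}G_m=L_dG(m)\le c\,v_B(d/\mu)$ for all $d$, so $G_m=0$. By induction $G_{K-1}=0$. Lemma 2 then gives $V_\pi\equiv1$, which contradicts (25) for large $d$.

Let $\mu>B$. Then $\mu>1$ and $r:=\inf_{d\ge1}e^{d-1}v_B(d/\mu)>0$. By (12), $v_K(1)\to0$ as $K\to\infty$. Choose $K$ with $v_K(1)\le\min(r,1-1/\mu)$, and set all $K$ thresholds to $1$. By (10) and (11),

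$$V_\pi(d)\le1-d/\mu\le v_B(d/\mu)\quad(d\le1),\qquad V_\pi(d)\le re^{1-d}\le v_B(d/\mu)\quad(d\ge1).$$

*Part 2.* As $d\to0$, $v_B(d)\le v_1(d)=1/(1+de^d)=1-d+O(d^3)$. Suppose that $\pi\in\Pi_K$ has $V_\pi\le v_B$ on $(0,b]$. The first inequality of Lemma 2 forces $G_{K-1}=1$. The second, with (14) and the monotonicity of $G$, gives

$$e^{-d}(1-G_m)\ge(d-1+e^{-d})(1-G_{m-1})-O(d^3).$$

Since $d-1+e^{-d}\sim d^2/2$, the inequality $G_{m-1}<1$ implies $G_m<1$. Starting from $G_{-1}=0$, we reach $G_{K-1}<1$, a contradiction. $\blacksquare$

### G. The Proof of Lemma 1

The function $\varphi(y)=\frac y2\coth\frac y2-\frac y2=e^{-y/2-S(y)}$ is strictly convex. So $\xi=-\varphi'=\varphi\cdot(\frac12+S')$ decreases strictly from $1$ to $0$, with $\xi(0)=\frac12$. Put $\psi(y)=\varphi(y)+y\xi(y)$. Direct calculation gives

$$\psi=e^{-2S},\qquad\psi'(y)=y\,\xi'(y),\qquad\int_0^{\xi(y)}f_y(x)\,dx=\frac1y\ln\frac{\psi(y)}{\varphi(y)}=\frac12-\frac{S(y)}y .$$

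Let $f^*=\max_{y_1\le y\le y_2}f_y$. At $x=\xi(u)$, the convex function $y\mapsto\varphi(y)+xy$ is minimized at $y=u$. Therefore:

- $f^*=f_{y_2}$ on $[0,\xi(y_2)]$;
- $f^*(\xi(u))=1/\psi(u)$ for $u\in[y_1,y_2]$;
- $f^*=f_{y_1}$ on $[\xi(y_1),1]$.

Since $-\xi'(u)/\psi(u)=2S'(u)/u$, for $y\in[y_1,y_2]$ we obtain

$$\int_0^{\xi(y)}f^*(x)\,dx=\frac12-\frac{S(y_2)}{y_2}+\int_y^{y_2}\frac{2S'(u)}u\,du. \tag{26}$$

Taking $y=y_1$ and adding $\int_{\xi(y_1)}^1f_{y_1}=\frac12+S(y_1)/y_1$ proves (3).

The function $S$ is smooth and even, with $S(0)=0$ and $|S'|\le\frac12$. So $\Lambda$ is smooth and odd, and $y\Lambda'(y)=S'(y)+S(y)/y$ lies in $[-1,1]$. In particular, $\Lambda'$ is bounded.

For (4) we use the classical formula [15]

$$\Gamma(s)\zeta(s)=\int_0^\infty\Big(\frac1{e^u-1}-\frac1u+\frac12\Big)u^{s-1}du,\qquad-1<s<0 .$$

The bracket equals $S'(u)$. Using $\Gamma(s)=1/s-\gamma+O(s)$, $\zeta(0)=-\frac12$ and $\zeta'(0)=-\frac12\ln2\pi$, dominated convergence gives

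$$\int_0^\infty\big(2S'(u)-\mathbf 1\{u>1\}\big)\frac{du}u=\lim_{s\uparrow0}\Big(2\Gamma(s)\zeta(s)+\frac1s\Big)=\gamma-\ln2\pi .$$

Finally, $2S'(u)=1-2/u+O(e^{-u})$ and $S(u)=u/2-\ln u+O(e^{-u})$ as $u\to\infty$. Substitution into the definition of $\Lambda$ gives (4). $\blacksquare$

### H. The Proof of Theorem 2

By (13) and Theorems 3 and 4, $U_c(B;a,b)=I(c\,v_B)+O(1)$, and a monotone threshold policy attains it.

Write $\beta(d)=\beta_B(d)$ and $y(d)=\beta(d)\theta(d)$. For the target $c\,v_B$,

$$\Psi_d(cx)=\frac c{\beta(d)}\big(\varphi(y(d))+x\,y(d)\big),\qquad\text{so}\qquad I(c\,v_B)=\int_0^{1/c}\max_{a\le d\le b}\beta(d)f_{y(d)}(x)\,dx. \tag{27}$$

If $B$ is bounded in terms of $M$, then (3) and (12) show that both (27) and the main term of (2) are $O(1)$. So assume that $B$ is large.

Let $y_1=B'\theta(a)$ and $y_2=B'\theta(b)$. By (12), $y(d)=B'\theta(d)(1+O(1/B))$. The function $y(\cdot)$ is continuous and $\theta(\cdot)$ is increasing. So the range of $y(\cdot)$ on $[a,b]$ is an interval $[y_1',y_2']$ with $y_i'=y_i(1+O(1/B))$.

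*Replacing the factor $\beta(d)$ by $B'$.* By (12), $|\beta(d)-B'|\le C(1+|y(d)|)/B$. For $x\in[0,1]$, the quantity

$$yf_y(x)=\frac{e^y-1}{1+x(e^y-1)}$$

is increasing in $y$. Hence $|y|f_y\le|y_1'|f_{y_1'}+|y_2'|f_{y_2'}$ on $[y_1',y_2']$. By Lemma 1, the replacement changes (27) by at most

$$\frac CB\Big(1+\Lambda(y_2')-\Lambda(y_1')+|y_1'|+|y_2'|\Big)=O(1).$$

*Replacing $[y_1',y_2']$ by $[y_1,y_2]$.* Compare each interval with the smallest interval that contains both. Enlarging an interval increases $\max_yf_y$ pointwise. By (3) and $|y\Lambda'(y)|\le1$, the increase has integral $O(1/B)$ over $[0,1]$, and so also over $[0,1/c]$. After multiplication by $B'$, the error is $O(1)$.

All these bounds depend only on $M$, which proves (2). $\blacksquare$

### I. The Proofs of Corollaries 1–3

*Corollary 1.* By (2) and (3),

$$U_1(B;a,b)=B'\big[1+\Lambda(B'\theta(b))-\Lambda(B'\theta(a))\big]+O(1).$$

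Now use (4), the oddness of $\Lambda$, and $2B'\ln B'=2B\ln B+\frac53\ln B+O(1)$. $\blacksquare$

*Corollary 2.* A deadline $d\le1-1/c$ imposes no constraint, because $c\,v_B(d)\ge1$. By Lemma 4 and Theorem 3, we may therefore replace $a=0$ by $\min(\frac12,1-1/c)$. Theorem 2 then applies, with $y_1\le0<y_2=B'\theta(b)$.

For $c\ge2$, define $y_c\ge0$ by $\xi(y_c)=1/c$. When $y_c\le y_2$, the integral in (2) is the right side of (26) at $y=y_c$. For fixed $c\ge2$ this is $\ln B+O(1)$.

For fixed $c\in(1,2)$, the extra range $[\frac12,1/c]$ contributes $O(1)$. Indeed, $\sup_{y\in\mathbb R}f_y(x)=1/\psi(\xi^{-1}(x))$ is continuous on $(0,1)$. This proves part 1.

Now take $c=e^{\alpha B}$ with $0<\alpha<\theta(b)$. Since $\ln\xi(y)\sim-y$ as $y\to\infty$, we have $y_c/B\to\alpha$. As Theorem 2 is uniform in $c$, (26) gives

$$\frac{U_c(B;a,b)}B\to\ln\frac{\theta(b)}\alpha .$$

The limit is below $\kappa$ if $\alpha>\theta(b)e^{-\kappa}$, and above $\kappa$ if $\alpha<\theta(b)e^{-\kappa}$. Since $U_c$ is non-increasing in $c$, part 2 follows. $\blacksquare$

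*Corollary 3.* The class contains $\mathbf 1\{t>d\}+\varepsilon(t-b)^+$ for $d\in[a,b]$ and $\varepsilon>0$. As in Appendix E, a universal policy must have $V_\pi\le v_B$ on $[a,b]$. Its battery is therefore at least $U_1(B;a,b)$.

For the upper bound, recall that $v_B(d)=(d-1)/(e^{\beta_B(d)\theta(d)}-1)$. By (12), there is $c_1\in(0,1]$, independent of $B$, such that $v_B\ge c_1v_B(b)$ on $[b,b+1/B]$. Define the lower semicontinuous target

$$v=v_B\ \text{ on }[a,b),\qquad v(b)=\frac{c_1v_B(b)}{B+1}.$$

Only $\Psi_b$ has changed. So $I(v)-I(v_B)$ is at most the increase in $\int_0^1dx/\Psi_b(x)$, which is at most $\theta(b)^{-1}\ln((B+1)/c_1)$. By Theorem 4, $K^*(v)\le U_1(B;a,b)+O(\ln B)$.

Let $\pi$ be the policy of Theorem 3 for this target. It has $V_\pi\le v_B$ on $[a,b]$. Since $\tau_1\le b$, (17) gives $V_\pi(t)\le v(b)e^{b-t}$ for $t\ge b$. On $(b,\infty)$, the measure $\nu$ of a penalty in the class has a non-increasing density $p'$. Hence

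$$\int_b^\infty V_\pi\,p'\,dt\le v(b)\Big(\int_b^{b+1/B}p'\,dt+p'\big(b+\tfrac1B\big)\Big)\le(B+1)\,v(b)\int_b^{b+1/B}p'\,dt\le\int_b^\infty v_B\,p'\,dt .$$

By (23) and (24), $\bar p_\pi\le\bar p_B^*$. $\blacksquare$
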